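# Truthful Bandits via Lossless Learning: Connecting Storage Functions, Incentives and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that exact truthfulness is compatible with logarithmic regret in multi-parameter bandit mechanism design. Our starting point is the observation of Cheung and Piliouras that a learning dynamic is *lossless* when its output is the gradient of a storage function. We construct a stochastic bandit algorithm whose vector of expected pull counts is exactly the gradient of a convex function of the unknown means. On every instance with gaps $\Delta_j$, its regret is $O(\sum_{j:\Delta_j>0}\log T/\Delta_j)$ for large horizons $T$.

This yields an exactly truthful mechanism with the same regret. The mechanism never skips a round, and agents may have arbitrary bounded non-negative valuations over the outcomes of the arms. It covers the pay-per-click auctions with several ads per advertiser studied by Babaioff, Kleinberg and Slivkins. We also prove a matching lower bound for truthful mechanisms that never skip. It holds even on instances where an unconstrained learner does better by an arbitrarily large factor.

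| | **Lossless learning dynamic** | **Lossless bandit algorithm** |
|---|---|---|
| **state** | cumulative payoffs $q$ | mean reported welfare $\theta$ |
| **gradient of storage** | mixed strategy | expected pull counts |
| **zero work on closed loops** | energy is conserved | truthful payments exist, given convexity |
| **shift along $\mathbf 1$** | probabilities sum to one | no round is skipped |

*Figure 1: The correspondence used in this paper.*

## 1 Introduction

A stochastic bandit algorithm can confine each suboptimal arm to logarithmically many pulls [LR85, ACF02]. In advertising, however, the reward of an arm depends on values reported by strategic agents, and the algorithm must also make honest reporting optimal.

When each agent has a single private number, this tension is well understood. Deterministic mechanisms that are truthful for every click realization suffer regret of order $T^{2/3}$ [BSS09, DK09]. Randomized mechanisms that are truthful in expectation recover the guarantees of UCB1 [BKS10]. Recent work treats monotone allocation with adversarial rewards [OEM26].

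Several private numbers per agent make the problem much harder. Babaioff, Kleinberg and Slivkins [BKS13] introduced this version and proved impossibility results for truthfulness on every realization. For truthfulness in expectation, they reduced the problem to finding a *cyclically monotone* allocation rule. The rule they found improves on random allocation in some cases, but has no vanishing-regret guarantee. Dughmi, Hartline, Kleinberg and Niazadeh [DHKN17] obtain exact truthfulness from samples using Bernoulli factories. Their samples are not allocations, and the number of samples is bounded only in expectation. In a bandit problem every sample affects incentives, and there are only $T$ of them. This leads to our first question:

> *Do the logarithmic regret guarantees of single-parameter bandit mechanisms extend to multi-parameter agents, with exact truthfulness?*

The difficulty is that cyclic monotonicity imposes equalities: the allocation must have zero curl as a function of the bids. A small violation of an inequality can be absorbed by mixing in a strictly monotone rule, but a small curl cannot.

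The same equalities appear in the control theory of learning. Cheung and Piliouras [CP21] show that a dynamic driven by cumulative payoffs is lossless precisely when its conversion function is the gradient of a storage function. They generate new dynamics by choosing the storage function first, subject to monotonicity and a shift identity, and by taking convex combinations. Their learner observes its state exactly, which suggests a second question:

> *Can a learner be exactly lossless with respect to a state that it observes only through $T$ noisy samples?*

**Our Contributions.** We answer both questions affirmatively. Theorem 4 gives a lossless bandit algorithm with logarithmic regret, and Corollary 5 turns it into a truthful mechanism. Proposition 12 shows that the dependence on the gaps and on $T$ is optimal for truthful mechanisms that never skip.

We first design a storage function whose gradient gives each arm enough pulls to estimate that gradient with negligible bias. Exploration can then be counted toward the pulls that an arm is owed anyway. We next replace this function by a polynomial that satisfies the shift identity exactly. Finally, a branch executed with probability $1/T$ cancels the remaining bias.

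Several ingredients are borrowed: successive elimination [EMM06], inverse-square-gap allocation as in Tsallis-entropy methods [AB09], unbiased estimation of polynomial approximations [Hal46, LNS99], and the Margulis–Russo derivative formula. The payments come entirely from [BKS13].

**Roadmap.** Sections 2 and 3 give the model and the main theorem. Section 4 designs the storage function, and Section 5 implements it exactly. Section 6 proves the lower bound. Two analytic lemmas are proved in the appendix.

## 2 Preliminary

**Bandit Algorithm and Regret.** There are $m\ge2$ arms and a known horizon $T\ge2$. Arm $j$ gives independent Bernoulli rewards with mean $\theta_j$. An algorithm pulls exactly one arm in each round. Let $n_j(\theta)$ be the expected number of pulls of arm $j$, and let $\Delta_j=\max_i\theta_i-\theta_j$. The regret is $R(\theta)=\sum_j\Delta_jn_j(\theta)$.

**Bandit Mechanism.** In the strategic model, a pull of arm $j$ produces an observed outcome drawn independently from an unknown distribution $\mu_j$. Each of $k$ agents has a private non-negative valuation $v_i$ on outcomes, which is added over rounds. Each agent's set of allowed valuations is closed under scaling by numbers in $[0,1]$. Every allowed profile satisfies $\sum_iv_i\le1$ pointwise.

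Agents bid once, before the first round. A mechanism is *truthful* if, for all $\mu_1,\dots,\mu_m$ and all bids of the others, honest bidding maximizes an agent's expected value minus payment. This is called stochastic truthfulness in [BKS13]. Regret is measured with $\theta_j=\mathbb E_{\mu_j}\sum_iv_i$.

In a *pay-per-click auction*, the arms are ads, each agent owns several of them, and she has a separate value in $[0,1]$ for a click on each.

**Payments.** Fix an agent and the other bids. Let $W(v,b)$ be her expected total value when her valuation is $v$ and her bid is $b$. An allocation rule is *cyclically monotone* if, for all outcome distributions and every cycle $b^0,b^1,\dots,b^\ell=b^0$,
$$\sum_{h=1}^{\ell}\big[W(b^h,b^h)-W(b^{h-1},b^h)\big]\ge0 .$$
This condition characterizes the rules that admit truthful payments [Roc87].

**Theorem 1** ([BKS13], Theorem 3.1). *For every cyclically monotone rule and every $\gamma\in(0,1)$, there is a truthful, ex-post individually rational mechanism that runs the rule once and computes payments from that run. Its allocation agrees with the rule's with probability at least $1-k\gamma$.*

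The mechanism runs the rule on randomly rescaled bids, so it introduces no skipped rounds.

## 3 Lossless Bandit Algorithms

**Definition 2.** A bandit algorithm is *lossless* via a storage function $E:[0,1]^m\to\mathbb R$ if $n(\theta)=\nabla E(\theta)$ for all $\theta$.

Since the pull counts sum to $T$, such a function must satisfy the *shift identity*
$$E(\theta+t\mathbf 1)=E(\theta)+tT.$$
The gradient condition and this identity correspond to conditions NC1 and NC2 of [CP21].

Any bandit algorithm defines an allocation rule: after outcome $o$, feed it a Bernoulli reward with mean $\sum_ib_i(o)$.

**Proposition 3.** *If the algorithm is lossless via a convex storage function, this rule is cyclically monotone.*

**Proof.** Let $\theta^h$ be the vector of mean rewards when the agent bids $b^h$. Then $W(v,b^h)=\sum_jn_j(\theta^h)\,\mathbb E_{\mu_j}v$. The $h$-th term of the cyclic sum is therefore
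$$\langle\theta^h-\theta^{h-1},\nabla E(\theta^h)\rangle\ge E(\theta^h)-E(\theta^{h-1}).$$
The right-hand sides sum to zero. ∎

We use the following parameters, with no attempt to optimize constants:
$$L=\lceil8\log_2T\rceil,\quad A=10^9L,\quad\Lambda=30+4\ln m,\quad\varepsilon=2\sqrt{mA/T},\quad\eta=\Lambda\varepsilon .$$

**Theorem 4.** *For all $m,T\ge2$, there is a bandit algorithm that is lossless via a convex storage function and satisfies, for every $\theta\in[0,1]^m$:*

1. *$n_j(\theta)\le4A/\Delta_j^2$ whenever $\Delta_j\ge\Lambda^3\varepsilon$;*
2. *$R(\theta)\le\eta T=O(\sqrt{mT\log T}\,\log m)$.*

The threshold $\Lambda^3\varepsilon$ is $\widetilde O(\sqrt{m/T})$. If the smallest positive gap $\Delta_{\min}$ lies below it, part 2 gives $R\le4\Lambda^4mA/\Delta_{\min}$, which is still logarithmic in $T$. Applying Proposition 3, and Theorem 1 with $\gamma=1/(kT)$, adds at most $1$ to the regret.

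**Corollary 5.** *There is a truthful, ex-post individually rational bandit mechanism that never skips a round and has regret*
$$O\Big(\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}\Big)\quad\text{whenever }\Delta_{\min}\ge\Lambda^3\varepsilon .$$
*On all instances, its regret is $O\big(\min\{m\log^4m\,\log T/\Delta_{\min},\ \sqrt{mT\log T}\log m\}\big)$.*

If $\eta>1$, round-robin proves Theorem 4, since its storage function is linear and part 1 is vacuous. From now on we assume $\eta\le1$, which implies $T\ge10^9m$. We also set
$$\rho=1/40,\qquad\kappa=10^{-3},\qquad\delta=2^{-L}\le T^{-8}.$$

## 4 A Storage Function That Pays for Its Own Exploration

### 4.1 The Target and Its Regret

We start from the storage function of the replicator dynamic, and define
$$M(\theta)=\varepsilon\ln\sum_je^{\theta_j/\varepsilon},\qquad d_j=M-\theta_j\ge\Delta_j,\qquad x_j=\partial_jM=e^{-d_j/\varepsilon}.$$
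The weights $x_j$ decay too quickly to support exploration, so we add a term with a heavier tail:
$$\Phi=TM+A\sum_j\varphi(d_j),\qquad\varphi(d)=\frac1{d+\eta}+\frac{\eta^3}{2\varepsilon^2(d+\eta)^2}.$$
Let $\psi=-\varphi'$, that is,
$$\psi(d)=\frac1{(d+\eta)^2}+\frac{\eta^3}{\varepsilon^2(d+\eta)^3}\le\frac2{\varepsilon^2}\qquad(d\ge0).$$
The *target* number of pulls of arm $j$ is
$$\nu_j:=\partial_j\Phi=A\psi(d_j)+Bx_j,\qquad B:=T-A\sum_i\psi(d_i)\in[T/2,T].$$
The function $\Phi$ is defined on all of $\mathbb R^m$ and satisfies the shift identity. We will use
$$16mt^3e^{-t/2}\le1\qquad\text{for }t\ge\Lambda,\tag{1}$$
which holds because $me^{-t/4}\le e^{-7.5}$ and $16t^3e^{-t/4}\le16\cdot12^3e^{-3}<e^{7.5}$.

**Proposition 6.** *On $[0,1]^m$:*

- *(a) $w^{\mathsf T}\nabla^2\Phi\,w\ge\|w\|_2^2$ for all $w\perp\mathbf 1$;*
- *(b) $\nu_j\le3A/\Delta_j^2$ if $\Delta_j\ge\Lambda^3\varepsilon$;*
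- *(c) $\sum_j\Delta_j\nu_j\le\frac34\eta T$.*

**Proof.** (a) Differentiating twice gives
$$w^{\mathsf T}\nabla^2\Phi\,w=B\,w^{\mathsf T}\nabla^2M\,w+A\sum_j\varphi''(d_j)\,(\langle x,w\rangle-w_j)^2 .$$
The first term is non-negative. Since $d_j+\eta\le3$, we have $A\varphi''(d_j)\ge1$. Finally, $\sum_j(t-w_j)^2\ge\|w\|_2^2$ for every $t$ when $w\perp\mathbf 1$.

(b) We have $\psi(d_j)\le\Delta_j^{-2}+\Lambda^3\varepsilon\Delta_j^{-3}\le2\Delta_j^{-2}$. Also, (1) and $T=4mA/\varepsilon^2$ give $Tx_j\le Te^{-\Delta_j/\varepsilon}\le A/\Delta_j^2$.

(c) We have $\Delta_j\psi(d_j)\le2\eta/\varepsilon^2$, so the terms $A\psi(d_j)$ contribute at most $\eta T/2$. Moreover,
$$\sum_jx_j\Delta_j\le\sum_jx_jd_j=-\varepsilon\sum_jx_j\ln x_j\le\varepsilon\ln m\le\eta/4.\qquad∎$$

### 4.2 Local Estimation

For a power series $f=\sum_\alpha f_\alpha(\theta-a)^\alpha$ and radii $r=(r_1,\dots,r_m)$, let
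$$\|f\|_{a,r}=\sum_\alpha|f_\alpha|\,r^\alpha.$$
A scalar radius means that all radii are equal. This norm is submultiplicative, and it has three further elementary properties.

- **(N1)** $\|f\|_{a',r'}\le\|f\|_{a,r}$ if $|a'_j-a_j|+r'_j\le r_j$ for all $j$.
- **(N2)** If $f$ is a polynomial of degree at most $L$ and $y\ge1$, then $\|f\|_{a,yr}\le y^L\|f\|_{a,r}$.
- **(N3)** If $f$ has no terms of degree below $L$ at $a$, then $\|f\|_{a,r/2}\le\delta\|f\|_{a,r}$.

Call $(a,r)$ *admissible* if, for every $j$, either $r_j=\varepsilon$ or $\eta\le r_j\le d_j(a)$. The next lemma says that a clearly bad arm needs to be known only up to a constant fraction of its gap.

**Lemma 7.** *If $(a,r)$ is admissible, then*
$$\|\nu_j-\nu_j(a)\|_{a,\rho r}\le\nu_j(a)/2,$$
*and hence $\|\nu_j\|_{a,\rho r}\le2T$. Also, $\|\Phi-\Phi(a)\|_{a,\rho\varepsilon}\le T$ for every $a\in\mathbb R^m$.*

Let $Q$ be a polynomial of degree at most $L$, and suppose we have $\ell_j\ge L$ samples of each arm $j$. Write $\widehat Q$ for the unique unbiased estimator of $Q(\theta)$ that is symmetric in the samples of each arm. It is linear in $Q$.

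**Lemma 8.** *If, for each $j$, the sample mean is within $\sigma_j$ of $a_j$ and $\ell_j\ge L/\sigma_j^2$, then $|\widehat Q|\le\|Q\|_{a,6\sigma}$.*

We write $\Phi_a$ for the Taylor polynomial of $\Phi$ of degree $L$ at $a$. The function $\Phi(\theta)-T\theta_1$ depends only on the differences $\theta_j-\theta_1$. Consequently $\Phi_a$ satisfies the shift identity, and $\Phi_{a+t\mathbf 1}=\Phi_a$.

## 5 Exact Losslessness within $T$ Rounds

The expected pull counts of any algorithm are polynomials in $\theta$, so we must replace $\Phi$ by a polynomial.

### 5.1 A Table of Samples

Let $s(r)=\lceil L/(\kappa r)^2\rceil$, so that $L\le s(r)\le2L/(\kappa r)^2$ for $r\le2$. Let $s_0=16s(\varepsilon)$.

Consider a table whose $j$-th row holds samples of arm $j$, divided into segments of length $s_0$. Each row has a *pilot* segment and an *estimation* segment. Row 1 also has $m$ *reference* segments. If $N_j$ is the length of row $j$, then
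$$N:=\sum_jN_j=3ms_0\le\frac{24LT}{\kappa^2A}\le\frac T2 .$$

**Conditioning on Row Sums.** Let $S$ be the vector of row sums. Given $S$, the rows are independent uniform arrangements, whatever $\theta$ is. Suppose a statistic $F$ of the table and of independent fair bits has expectation $f(\theta)$. Define
$$U_S[f]=\mathbb E[F\mid S].$$
These numbers are the coefficients of $f$ in the product Bernstein basis. They therefore depend only on $f$, and not on the choice of $F$. The map $U_S$ is linear and preserves constants.

**A Shift-Invariant Estimate.** For each $j$ and each $h\le s_0$, toss a fair bit. On heads, set $V_{jh}=2X-1$, where $X$ is the $h$-th pilot entry of row $j$. On tails, set $V_{jh}=1-2X'$, where $X'$ is the $h$-th entry of the $j$-th reference segment. Let $c_j$ be the average of the $V_{jh}$.

The $V_{jh}$ are independent signs with means $\theta_j-\theta_1$. Hence the entire distribution of $c$ is unchanged by a shift of $\theta$ along $\mathbf 1$.

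**Concentration.** For $z\in[0,1]^m$, a *$z$-law* is either of two distributions of the table: independent entries with means $z_j$, or uniform arrangements with row means exactly $z_j$.

Let $Y\ge1$ be the least number satisfying both conditions below.

- Every prefix, of length $\ell$, of every segment in row $j$ has mean within $Y\sqrt{L/\ell}$ of $z_j$.
- $|c_j-(z_j-z_1)|\le4Y\sqrt{L/s_0}$ for all $j$.

Hoeffding's inequality holds with or without replacement [Hoe63]. Apply it to the $N$ prefixes. Apply it also to each $c_j$ given the table, where the conditional mean is a difference of two segment means. Under either $z$-law we obtain $\Pr(Y>y)\le2Te^{-2Ly^2}$ for $y\ge1$. Using $y\le e^{y-1}$ and $y^2\ge1+2(y-1)$,
$$\mathbb E\big[Y^L\mathbb 1_{Y>1}\big]\le2Te^{-2L}\Big(1+\int_1^\infty Le^{-3L(y-1)}\,dy\Big)\le\delta.\tag{2}$$

### 5.2 A Polynomial Storage Function

Define
$$P(\theta)=\mathbb E_\theta[\Phi_c(\theta)].$$
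This is a polynomial. It satisfies the shift identity exactly, because each $\Phi_c$ does and the law of $c$ is shift-invariant.

**Proposition 9.** *On $[0,1]^m$, the function $P$ is convex and $|\partial_jP-\nu_j|\le1/T$. Moreover, for every $S$, with $z_i=S_i/N_i$,*
$$\big|U_S[\partial_jP]-U_S[\partial_j\Phi_z]\big|\le6T^2\delta.\tag{3}$$

**Proof.** Fix any $z\in[0,1]^m$. Let $F=\widehat{\Phi_c-\Phi_z}$, computed from the estimation segments. These are independent of $c$, so $\mathbb E_\theta F=P(\theta)-\Phi_z(\theta)$.

Take a table with parameter $Y$, and alter at most two entries while keeping the fair bits. We bound $F$ on the altered table.

Put $c'=c+z_1\mathbf 1$, so that $\Phi_{c'}=\Phi_c$. The alteration changes each $c_j$ by at most $4/s_0$ and each segment mean by at most $2/s_0$. Thus $|c'_j-z_j|\le2Y\kappa\varepsilon$, and the estimation means are within $Y\kappa\varepsilon$ of $z_j$.

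Apply Lemma 8 with $\sigma=3Y\kappa\varepsilon$, at the centers $c'$ and $z$. Since $18\kappa\le\rho$, (N2) and Lemma 7 bound both $|\widehat{\Phi_c}-\Phi(c')|$ and $|\widehat{\Phi_z}-\Phi(z)|$ by $TY^L$. Also, $|\Phi(c')-\Phi(z)|\le T\|c'-z\|_\infty\le2T$. Hence $|F|\le4TY^L$.

If $Y=1$, then Lemma 8, (N1), (N3) and $8\kappa\le\rho/2$ give the better bound
$$|F|\le\|\Phi_{c'}-\Phi\|_{c',8\kappa\varepsilon}+\|\Phi-\Phi_z\|_{z,6\kappa\varepsilon}\le2T\delta .$$
So on every such altered table,
$$|F|\le Z:=2T\delta+4TY^L\mathbb 1_{Y>1}.$$
By (2), $\mathbb EZ\le6T\delta$ under either $z$-law.

Let $D_jF$ be the sum, over the entries of row $j$, of the value of $F$ with that entry set to $1$ minus its value with that entry set to $0$. The Margulis–Russo formula states that $\mathbb E_\theta D_jF=\partial_j\mathbb E_\theta F$. Since $N\le T/2$,
$$|D_jF|\le TZ,\qquad|D_iD_jF|\le T^2Z .$$
Taking the $z$-law with fixed row sums proves (3).

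Now take the independent $z$-law. The first two derivatives of $\Phi_z$ and $\Phi$ agree at $z$, so
$$|\partial_jP(z)-\nu_j(z)|\le6T^2\delta\le1/T,\qquad\|\nabla^2P(z)-\nabla^2\Phi(z)\|_{\rm op}\le6mT^3\delta\le1 .$$
By Proposition 6(a), $\nabla^2P(z)$ is positive semidefinite on $\mathbf 1^\perp$. By the shift identity, it annihilates $\mathbf 1$. Hence $P$ is convex. ∎

### 5.3 An Almost Lossless Procedure

The following *main procedure* reads only part of the table. Reading an entry of row $j$ means pulling arm $j$.

1. **Eliminate.** Initially all arms are active. Let $r$ run downward through the numbers $2^h\eta$, from the one in $[1,2)$ to $\eta$. In phase $r$, read the pilot segment of each active arm up to length $s(r)$. Drop every arm whose sample mean is more than $2r$ below the best active sample mean. For a dropped arm $j$, record its sample mean as $a_j$ and set $r_j=r$.
2. **Refine.** For each surviving arm, set $r_j=\varepsilon$ and let $a_j$ be the mean of its first $s(\varepsilon)$ pilot entries.
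3. **Estimate.** Read the first $s(r_j)$ estimation entries of each arm $j$. If $(a,r)$ is admissible, use them to compute $\hat n_j=\widehat{\partial_j\Phi_a}$ for all $j$. Otherwise set $\hat n=0$.
4. **Fill.** Arm $j$ has now been pulled $2s(r_j)$ times. If $\hat n_j\ge2s(r_j)$ for all $j$, draw the arm in each remaining round with probability proportional to $\hat n_j-2s(r_j)$. Otherwise pull arm 1 in all remaining rounds.

Let $H_j\in[0,T]$ be the expected total number of pulls of arm $j$, given the table. In the admissible case, the shift identity gives $\sum_j\hat n_j=T$. Therefore $H=\hat n$ whenever the test in step 4 succeeds.

**Lemma 10.** *If $Y=1$ for some $z$, then $(a,r)$ is admissible and $H=\hat n$.*

**Proof.** Let $z^*=\max_iz_i$ and $g_j=z^*-z_j$. Sample means in phase $r$ have error at most $\kappa r$, so no arm with $g_j=0$ is dropped.

An arm that survives phase $r$ has $g_j\le(2+2\kappa)r$. An arm dropped in phase $r$ has
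$$(2-2\kappa)r<g_j\le(4+4\kappa)r.$$
The upper bound comes from the previous phase, or from $r\ge1$ in the first phase. In particular, dropped arms have $a_j<z^*$, and so $|\max_ia_i-z^*|\le\kappa\varepsilon$.

Since $0\le M(a)-\max_ia_i\le\eta/4$, dropped arms satisfy $r_j\le d_j(a)\le5r_j$, and survivors satisfy $d_j(a)\le3\eta$. Thus $(a,r)$ is admissible, and in both cases $\psi(d_j(a))\ge1/(64r_j^2)$.

Apply Lemma 8 with $\sigma=2\kappa r$, followed by Lemma 7. This gives $|\hat n_j-\nu_j(a)|\le\nu_j(a)/2$. Hence
$$\hat n_j\ge\frac A{128r_j^2}\ge\frac{4L}{(\kappa r_j)^2}\ge2s(r_j).\qquad∎$$

**Proposition 11.** *For every $S$ and $j$, we have $\big|\mathbb E[H_j\mid S]-U_S[\partial_jP]\big|\le1/T$.*

**Proof.** Fix $S$ and let $z_i=S_i/N_i$. Define $\tilde n_j$ in the same way as $\hat n_j$, but using the full estimation segments.

For every $\theta$, both statistics have expectation $\mathbb E_\theta[\mathbb 1_{\rm admissible}\,\partial_j\Phi_a(\theta)]$. They therefore have the same conditional expectation given $S$. Let $q_j=\widehat{\partial_j\Phi_z}$, also computed from the full estimation segments, so that $\mathbb E[q_j\mid S]=U_S[\partial_j\Phi_z]$.

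For each arm $i$, both $a_i$ and the estimation means in use lie within $Y\kappa r_i$ of $z_i$. The full-segment means lie within $Y\kappa\varepsilon$ of $z_i$. Lemmas 7 and 8 and (N2) then give
$$|\hat n_j|,\ |\tilde n_j|,\ |q_j|\le2TY^L .$$

If $Y=1$, then $H_j=\hat n_j$ by Lemma 10. In that case (N1), (N3) and $7\kappa\le\rho/2$ also give
$$|\tilde n_j-q_j|\le\|\partial_j\Phi_a-\nu_j\|_{a,7\kappa r}+\|\nu_j-\partial_j\Phi_z\|_{z,6\kappa\varepsilon}\le4T\delta .$$

By (2), $\mathbb E[|H_j-\hat n_j|\mid S]\le3T\delta$ and $\mathbb E[|\tilde n_j-q_j|\mid S]\le8T\delta$. Adding (3), the total error is at most $11T\delta+6T^2\delta\le1/T$. ∎

### 5.4 Exactness via Convex Combination

Proposition 11 holds for every $S$, including atypical ones. This allows a rarely executed branch to remove the error completely.

The *correction procedure* reads the whole table and computes
$$w_j=\frac{T-N}m+(T-1)\Big(U_S[\partial_jP]-\mathbb E[H_j\mid S]\Big).$$
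Both terms in parentheses are finite sums that do not involve $\theta$. By Proposition 11, $w_j\ge T/(2m)-1\ge0$. Since $\sum_j\partial_jP=\sum_jH_j=T$, we have $\sum_jw_j=T-N$. In each remaining round, the procedure pulls arm $j$ with probability $w_j/(T-N)$.

**Proof of Theorem 4.** Run the main procedure with probability $1-1/T$, and the correction procedure otherwise. Put $p_j=\frac1T\big(N_j+\frac{T-N}m\big)$, which defines a fixed probability vector $p$. Then
$$\begin{aligned}n_j(\theta)&=\Big(1-\frac1T\Big)\mathbb E_\theta H_j+p_j+\Big(1-\frac1T\Big)\big(\partial_jP(\theta)-\mathbb E_\theta H_j\big)\\&=\Big(1-\frac1T\Big)\partial_jP(\theta)+p_j .\end{aligned}$$
The algorithm is thus lossless via
$$E(\theta)=(1-1/T)P(\theta)+\langle p,\theta\rangle,$$
which is convex by Proposition 9.

The same proposition gives $n_j\le\nu_j+1/T+p_j$. Proposition 6(b) then yields $n_j\le3A/\Delta_j^2+2\le4A/\Delta_j^2$ when $\Delta_j\ge\Lambda^3\varepsilon$. Proposition 6(c) yields $R\le\frac34\eta T+2\le\eta T$. ∎

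## 6 The Logarithmic Bound Is Tight

We use the Lai–Robbins bound in the following form. Suppose two instances differ only in the outcome law of arm $j$, which is suboptimal in the first and uniquely optimal in the second. If a sequence of algorithms has regret at most $T^{o(1)}$ on both, then in the first instance $\liminf n_j/\ln T\ge1/\mathrm{KL}$. Here $\mathrm{KL}$ is the divergence of the first law from the second. The proof of Theorem 16.2 in [LS20] treats each horizon separately, so it allows the algorithm to depend on $T$.

**Proposition 12.** *Consider truthful mechanisms for one advertiser with $m$ ads. Suppose they never skip and have regret at most $T^{o(1)}$ on every instance. If all click probabilities are $1/2$ and the values are $b\in[0,1/4]^m$, then every suboptimal ad satisfies*
$$\liminf_{T\to\infty}\frac{n_j}{\ln T}\ge\frac1{8\Delta_j^2}.$$

**Proof.** Write $n(b)$ for the expected pull counts under bid $b$. For small $t>0$, let
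$$b'=b+(1-\max_ib_i)\mathbf 1-te_j.$$
Adding the two incentive constraints between $b$ and $b'$ gives $\langle b-b',n(b)-n(b')\rangle\ge0$. Both count vectors sum to $T$, so $n_j(b)\ge n_j(b')$.

We have $b'_j=1-2\Delta_j-t$ and $\Delta_j\le1/8$. Under $b'$, ad $j$ becomes uniquely optimal if its click probability is raised to any $u>1/(2b'_j)$. Apply the Lai–Robbins bound, and let $u\downarrow1/(2b_j')$ and $t\downarrow0$. The divergence is at most
$$\frac{(u-1/2)^2}{u(1-u)}\longrightarrow\frac{4\Delta_j^2}{1-4\Delta_j}\le8\Delta_j^2.\qquad∎$$

Corollary 5 is therefore optimal up to an absolute constant on all these instances.

The bound also separates truthful learning from unconstrained learning. Let $\beta=\max_ib_i$. UCB1 applied to the rewards divided by $\beta$ pulls ad $j$ at most $8\beta^2\ln T/\Delta_j^2+O(1)$ times in expectation [ACF02]. Truthful mechanisms that never skip cannot gain this factor $\beta^2$.

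## 7 Conclusion

Designing the storage function before the algorithm gives exact multi-parameter truthfulness with logarithmic regret. The gradient structure supplies the incentives, and the shift identity ensures that every round is used.

The result concerns regret and incentives. Our constants are large, we do not give a polynomial-time implementation, and the payments inherit the rare large rebates of [BKS13]. The worst-case bound also carries logarithmic factors. The best leading constant in the logarithmic regret of a lossless algorithm remains to be determined.

## Appendix: Missing Proofs

**Proof of Lemma 7.** All norms are $\|\cdot\|_{a,\rho r}$. Put
$$u_j=x_j(a)\big(e^{(\theta_j-a_j)/\varepsilon}-1\big),\qquad u=\sum_ju_j .$$

If $r_j=\varepsilon$, then $\|u_j\|\le2\rho x_j(a)$. Otherwise, let $t=d_j(a)/\varepsilon\ge\Lambda$. By (1),
$$T\|u_j\|\le Te^{-t}(e^{\rho t}-1)\le\rho Tte^{-t/2}\le\frac{\rho T}{16mt^2}=\frac{\rho A}{4d_j(a)^2}\le\rho A\psi(d_j(a)).$$
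In both cases $T\|u_j\|\le4\rho\nu_j(a)$. Summing over $j$ gives $\|u\|\le4\rho$.

Since $M-M(a)=\varepsilon\ln(1+u)$, we have $\|M-M(a)\|\le5\rho\varepsilon$. Therefore
$$\|d_j-d_j(a)\|\le5\rho\varepsilon+\rho r_j\le\rho\,(d_j(a)+\eta).$$
Expanding the two negative powers in $\psi$ yields
$$\|\psi(d_j)-\psi(d_j(a))\|\le\big((1-\rho)^{-3}-1\big)\psi(d_j(a))\le4\rho\,\psi(d_j(a)).$$
It follows that $\|B-B(a)\|\le4\rho\cdot T/2\le4\rho B(a)$.

Let $G=B/\big(B(a)(1+u)\big)$. Then $\|G-1\|\le8\rho/(1-4\rho)\le9\rho$. Since $x_j=(x_j(a)+u_j)/(1+u)$, we have $Bx_j=B(a)(x_j(a)+u_j)G$. Hence
$$\begin{aligned}\|\nu_j-\nu_j(a)\|&\le4\rho A\psi(d_j(a))+9\rho B(a)x_j(a)+(1+9\rho)T\|u_j\|\\&\le14\rho\,\nu_j(a)\le\nu_j(a)/2 .\end{aligned}$$

For the last claim, the radii $r_j=\varepsilon$ are admissible at every $a$. Comparing coefficients gives
$$\|\Phi-\Phi(a)\|\le\rho\varepsilon\sum_j\|\nu_j\|\le\tfrac32\rho\varepsilon T\le T.\qquad∎$$

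**Proof of Lemma 8.** Consider one arm, with $\ell$ samples $X_i$, center $a$ and parameter $\sigma$. Let $y_i=X_i-a$. The estimator of $(\theta-a)^h$ is $e_h(y)/\binom\ell h$, where $e_h$ is the elementary symmetric polynomial of degree $h$. We need a standard type of bound on $e_h$ (compare [GY14]).

We have $|\sum_iy_i|\le\ell\sigma$ and $\sum_iy_i^2\le\ell(\frac14+\sigma^2)$. For complex $\zeta$ with $|\zeta|=t$, the inequality $|1+\zeta y|^2\le\exp(2y\,\mathrm{Re}\,\zeta+t^2y^2)$ gives
$$\Big|\prod_i(1+\zeta y_i)\Big|\le\exp\Big(t\ell\sigma+\tfrac12t^2\ell\big(\tfrac14+\sigma^2\big)\Big).$$

For $1\le h\le L$, take $t=h/(\ell\sigma)$. Since $h\le\ell$ and $h\le\ell\sigma^2$, the exponent is at most $13h/8$. Cauchy's coefficient estimate and $\binom\ell h\ge(\ell/h)^h$ give
$$|e_h(y)|\Big/\binom\ell h\le(e^{13/8}\sigma)^h\le(6\sigma)^h .$$

The estimator of a monomial $(\theta-a)^\alpha$ is the product of these estimators over the arms. Summing over the monomials of $Q$ proves the lemma. ∎
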